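# Minimax Nonparametric Classification Under Shape Restrictions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang showed that over many smoothness classes, classification is as hard as estimating the conditional probability, and he noted that monotone functions are an exception. We show that this exception is the rule for shape restrictions. A shape restriction is any family of functions that is preserved by magnifying a subcube and by increasing affine changes of the values. We impose it on a cube that contains the feature space in its interior. A closed convex shape restriction either contains all plane waves in some direction, so that uniform learning is impossible, or has a contraction property that we call regularity. For every class of conditional probabilities obeying a regular restriction, every uniformly bounded family of feature densities, and every $q>1$, classification is polynomially faster than $L_q$ estimation, provided the estimation exponent is below $1/2$. This fails for $q=1$. For uniform features, we find the classification rates, up to logarithms, for convex functions and for functions with nonnegative $m$th derivative in each variable. For subharmonic functions in the plane, the estimation exponent is $1/3$ and the classification exponent lies strictly between $1/3$ and $0.44$.**

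***Index Terms*—Conditional probability estimation, convexity, integral means spectrum, mean error probability regret, minimax rates of convergence, monotonicity, shape restrictions.**

## I. Introduction

We observe $n$ independent copies of $(X,Y)$, where $X\in I=[0,1]^d$ and $Y\in\{0,1\}$. Let $f(x)=P\{Y=1\mid X=x\}$, and let $h$ be the density of $X$. This paper asks when the sign of $f-1/2$ can be learned at a faster rate than $f$ itself.

### A. The Two Minimax Risks

The regret of a classifier is its error probability minus that of the Bayes rule. With $g=2f-1$, a classifier $c$ with values $\pm1$ has regret

$$\int |g|\,1\{c\ne \operatorname{sign} g\}\,h. \tag{1}$$

We put $\operatorname{sign}0=1$. For a class $\mathcal F$ of conditional probabilities and a family $\mathcal H$ of densities, let $r(\mathcal F;\mathcal H;n)$ be the minimax expected regret, and let

$$R_q(\mathcal F;\mathcal H;n)=\inf_{\hat f}\sup_{h\in\mathcal H}\sup_{f\in\mathcal F}E\|\hat f-f\|_{L_q(h)}.$$

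We omit $\mathcal H$ when $X$ is uniform. The classification and estimation exponents are

$$\beta=\liminf_{n\to\infty}\frac{\log(1/r)}{\log n},\qquad \alpha_q=\liminf_{n\to\infty}\frac{\log(1/R_q)}{\log n}.$$

The plug-in rule gives $r\le 2R_q$, so $\beta\ge\alpha_q$ for $q\ge 1$.

### B. Is the Monotone Class an Exception?

Yang [1] proved that the two rates agree for a rich class that contains a large enough hypercube of perturbations of the constant $1/2$. He contrasted two classes on the line with the same order of metric entropy. Both have $\alpha_2=1/3$, but functions of bounded variation have $\beta=1/3$, while monotone functions have $\beta=1/2$. He attributed the difference to the freedom of $f$ near $1/2$, but gave no general result on when classification is easier.

The usual explanation for monotone functions is that their Bayes sets are half-lines. Our main result (Theorem 3) needs no description of the Bayes sets. If the members of $\mathcal F$ obey any regular shape restriction on a cube surrounding $I$, and the densities in $\mathcal H$ are uniformly bounded, then for every $q>1$ and $\kappa>0$ there is $\gamma>0$ such that

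$$r(\mathcal F;\mathcal H;2n)\le C\big(n^{-\gamma}R_q(\mathcal F;\mathcal H;n)+n^{-1/2+\kappa}\big).$$

The class $\mathcal F$ is otherwise arbitrary. For closed convex restrictions, regularity is equivalent to uniform learnability (Theorem 1).

Devroye, Györfi, and Lugosi [2, Theorem 6.5] showed that for a fixed distribution, the plug-in regret of a consistent estimator is of smaller order than its $L_2$ error. Yang showed that this improvement is not uniform over smoothness classes. Our result gives a uniform, polynomial improvement under regular shape restrictions.

### C. Earlier Work

Faster classification rates are usually derived from a margin assumption or from regularity of the decision boundary [3]–[5]. We assume neither. Our classes may contain constants arbitrarily close to $1/2$, and their decision boundaries may be fractal.

Classification with monotone decision sets is studied in [6] and [7]. Han [8] gives sharp empirical process bounds for classes such as monotone sets and convex sets. The exponent $\min(1/2,1/d)$ for monotone functions, which is the case $m=1$ of Theorem 4, belongs to this line of work and is not claimed as new. For convex $f$ and $d>3$, using only the convexity of the Bayes set gives the exponent $2/(d+1)$. We show that the true exponent is $4/(d+5)$. The same number arises in [3] for twice differentiable boundaries under a margin assumption.

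The proof of Theorem 2 adapts an idea from Bourgain's work on harmonic measure [9]: at each scale, either a function decays quickly or a fixed part of the cube can be set aside. Other borrowed tools are credited where they are used.

Section II defines shape restrictions, Section III compares the two risks, and Section IV gives examples. All proofs are in Section V. We write $u_n\preceq v_n$ for $u_n=O(v_n)$, and $u_n\asymp v_n$ when this holds in both directions.

## II. Shape Restrictions

### A. Definitions

Let $U=[-1,2]^d$ and $V=[-1/2,3/2]^d$. Conditional probabilities are defined, and take values in $[0,1]$, on all of $U$. The data and the losses involve only $I$.

*Definition 1:* A nonempty set $\mathcal S\subset L_1(U)$ is a *shape restriction* if, for every $g\in\mathcal S$:

1. $ag+b\in\mathcal S$ for all $a>0$ and $b\in\mathbb R$;
2. $g(y+\rho\,\cdot)\in\mathcal S$ whenever $\rho>0$ and $y+\rho U\subset U$.

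For a dyadic cube $Q\subset I$, let $\ell(Q)$ be its side and $3Q$ its concentric triple, so that $3I=U$. Let $\mathcal D_k(Q)$ consist of its $2^{kd}$ dyadic subcubes of side $2^{-k}\ell(Q)$. We write "avg" for the average over a set or over a finite family. Given $g$, define its local size and oscillation by

$$a(Q)=\operatorname{avg}_{3Q}|g|,\qquad o(Q)=\min_{c\in\mathbb R}\operatorname{avg}_{3Q}|g-c|.$$

*Definition 2:* A shape restriction is *regular* if there is $k\ge1$ such that every member satisfies

$$\operatorname{avg}_{Q\in\mathcal D_k(I)}o(Q)\le \tfrac12\,o(I).$$

By magnification and iteration, every member then satisfies

$$\operatorname{avg}_{Q'\in\mathcal D_{ik}(Q)}o(Q')\le 2^{-i}o(Q) \tag{2}$$

for all dyadic $Q\subset I$ and all $i\ge1$.

### B. Which Restrictions Permit Learning?

Let $\mathcal F_{\mathcal S}=\{f\in\mathcal S:0\le f\le1\}$.

*Theorem 1:* Let $\mathcal S$ be a shape restriction.

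1) If $\{g\in\mathcal S:\|g\|_{L_1(U)}\le1\}$ is relatively compact in $L_1(V)$, then $\mathcal S$ is regular.

2) If $\mathcal S$ is convex and closed in $L_1(U)$, the following are equivalent:

- a) $\mathcal S$ is regular;
- b) for every unit vector $\xi$, some plane wave $\cos(\lambda\xi\cdot x+\theta)$ is not in $\mathcal S$;
- c) $R_2(\mathcal F_{\mathcal S};n)\to0$;
- d) $r(\mathcal F_{\mathcal S};n)\to0$.

For example, let $\mathcal P$ be any family of real homogeneous polynomials of positive, possibly different, degrees. The distributional inequalities $P(D)g\ge0$, $P\in\mathcal P$, define a closed convex shape restriction. By b), it is regular exactly when the members of $\mathcal P$ have no common nonzero real root. This covers coordinatewise monotonicity, convexity, separate convexity, subharmonicity, and mixtures such as monotonicity in some variables with concavity in the others.

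## III. Classification Is Easier Than Estimation

### A. A Structural Property

Let $E_jg$ be the function that equals $\operatorname{avg}_Qg$ on each $Q\in\mathcal D_j(I)$.

*Theorem 2:* Let $\mathcal S$ be regular and let $L>0$. There are $\gamma_0>0$ and $C<\infty$ such that, for every $g\in\mathcal S$ with $|g|\le1$ and every $\delta=2^{-j}$, $j\ge0$,

$$\big|\{x\in I:\ |g(x)-E_jg(x)|>\tfrac12|g(x)|+\delta^L\}\big|\le C\delta^{\gamma_0}.$$

The point is that $L$ is arbitrary. Outside a small set, a coarse grid determines the sign of $g$ even where $|g|$ is far below the estimation error.

### B. The Main Result

We now allow further features $W$ on which no shape restriction is placed. Let $W$ take values in a probability space $(\mathcal W,\nu)$, and let $\mu$ be the product of Lebesgue measure on $I$ and $\nu$. The risks are defined as before, with $(X,W)$ in place of $X$.

*Assumption 1:* Each $f\in\mathcal F$ is a measurable map from $U\times\mathcal W$ to $[0,1]$, and all sections $f(\cdot,w)$ belong to one regular shape restriction $\mathcal S$. Each $h\in\mathcal H$ is a density with respect to $\mu$ and is bounded by $A$.

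*Assumption 2:* The numbers $\eta_n\ge n^{-1/2}$ are such that the class

$$\mathcal G=\{w\mapsto\operatorname{avg}_Qf(\cdot,w):\ f\in\mathcal F,\ Q\subset I\text{ dyadic}\}$$

has an $\eta_n$-net in $L_1(\nu)$ of log-cardinality at most $n\eta_n^2$.

Thus $\eta_n$ is the entropy rate for the unrestricted features alone. If there are none, then $\mathcal G\subset[0,1]$ and we can take $\eta_n\asymp(\log n/n)^{1/2}$.

*Theorem 3:* Under Assumptions 1 and 2, for every $q>1$ and $\kappa>0$ there are $\gamma>0$ and $C<\infty$, depending only on $\mathcal S,A,q,\kappa$, such that for all $n\ge2$,

$$r(\mathcal F;\mathcal H;2n)\le C\big(n^{-\gamma}R_q(\mathcal F;\mathcal H;n)+n^{\kappa}\eta_n\big).$$

Taking $\kappa$ small, and using that $r$ is nonincreasing in $n$, gives the following.

*Corollary 1:* Under Assumptions 1 and 2, if $q>1$ and $\alpha_q<\liminf\log(1/\eta_n)/\log n$, then $\beta>\alpha_q$. In particular, if there are no unrestricted features, then $\alpha_q<1/2$ implies $\beta>\alpha_q$.

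*Remarks:*

1) Without $W$, the classifier is simple. Start from any estimator of $f$. On each cell of a coarse grid, move the plug-in threshold up or down by a common amount. Choose the amount and the directions on held-out data. This step uses no knowledge of $\mathcal S$, $h$, or $q$.

2) Corollary 1 fails for $q=1$. Let $d\ge3$, let $X$ be uniform, and let $\mathcal F$ consist of the $\{0,1\}$-valued monotone functions. The regret of a classifier is then its $L_1$ distance from $f$, so $\beta=\alpha_1$. In a grid of side about $n^{-1/d}$, there are order $n^{1-1/d}$ mutually incomparable cells. Their labels can be chosen freely, and each cell is unobserved with probability bounded away from zero. Hence $\alpha_1\le1/d<1/2$.

3) Theorems 1 and 3 give a necessary condition to set beside Yang's sufficient one. Suppose there is no $W$, the densities are uniformly bounded, and $\beta=\alpha_2<1/2$. Then the smallest closed convex shape restriction containing $\mathcal F$ contains all plane waves in some direction.

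## IV. Examples

### A. Smoothness Together With a Shape Restriction

Let $k\ge1$, and let $\mathcal F$ satisfy Assumption 1 with $\mathcal W=[0,1]^k$ and Lebesgue measure $\nu$. Suppose $\mathcal F$ lies in a Hölder ball of smoothness $s$ on $U\times[0,1]^k$. By [1], $R_2\preceq n^{-s/(2s+d+k)}$. The class $\mathcal G$ lies in a Hölder ball in $k$ variables, so we may take $\eta_n\asymp n^{-s/(2s+k)}$. Theorem 3 gives

$$\beta>\frac{s}{2s+d+k}.$$

Thus a regular restriction in even one variable improves on Yang's classification rate by a power of $n$. It need not improve estimation. For $s\ge1$, the usual hypercube for estimation can be placed around a strictly increasing function, so monotonicity leaves the estimation rate unchanged.

### B. Coordinatewise Restrictions and Convexity

For $m\ge1$, let $\mathcal F_m$ consist of the $f:U\to[0,1]$ with $\partial_i^mf\ge0$ for $i=1,\dots,d$, in the sense of distributions. Let $\mathcal F_{\rm cvx}$ consist of the convex $f:U\to[0,1]$.

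*Theorem 4:* Let $X$ be uniform on $I$. For each of these classes there is a constant $C$ such that

$$n^{-\beta}\preceq r(\mathcal F;n)\preceq n^{-\beta}(\log n)^C,$$

where $\beta$ is given in the table.

| Class | Classification exponent $\beta$ | Upper bound on $\alpha_1$ |
|---|---|---|
| $\mathcal F_m$ | $\min\{1/2,\ m/(2m+d-2)\}$ | $m/(2m+d)$ |
| $\mathcal F_{\rm cvx}$ | $\min\{1/2,\ 4/(d+5)\}$ | $2/(d+4)$ |

The last column holds because the classes contain translates of small Hölder balls of smoothness $m$ and $2$, respectively. So for these classes, classification is polynomially faster even than $L_1$ estimation.

### C. Subharmonic Functions

In the plane, every class in Theorem 4 has $\beta=1/2$. The next example shows that this is not true of all regular restrictions.

The universal integral means spectrum is

$$\mathsf B(t)=\sup_\varphi\ \limsup_{a\downarrow0}\frac{\log\int_0^{2\pi}|\varphi'((1+a)e^{i\theta})|^t\,d\theta}{\log(1/a)},$$

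where $\varphi$ ranges over the univalent maps of $\{|z|>1\}$ that fix infinity. Beliaev and Smirnov [10] proved that $\mathsf B(1)>0.23$.

*Theorem 5:* Let $d=2$, let $X$ be uniform on $I$, and let $\mathcal F$ consist of the subharmonic $f:U\to[0,1]$. Then $\alpha_2=1/3$, and

$$\mathsf B(2-2b)\le2-4b\qquad\text{for every }0<b<\beta. \tag{3}$$

Moreover, $1/3<\beta<0.44$.

We do not determine the exact value of $\beta$ for this class.

## V. Proofs of the Results

Constants $c$ and $C$ may change from line to line.

### A. Proof of Theorem 1

*Part 1.* If $o(I)=0$ there is nothing to prove. Otherwise, subtract a constant and rescale so that $\|g\|_{L_1(U)}=1$ and $o(I)=3^{-d}$. For $k\ge1$, the triples of the cubes in $\mathcal D_k(I)$ lie in $V$ and have bounded overlap. Also, $o(Q)$ is at most the average of $|g(x)-g(x')|$ over $3Q\times3Q$. Hence

$$\operatorname{avg}_{Q\in\mathcal D_k(I)}o(Q)\le C\sup_{|y|_\infty\le3\cdot2^{-k}}\int_{V\cap(V-y)}|g(x+y)-g(x)|\,dx.$$

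By compactness, the right side tends to zero uniformly in $g$ as $k\to\infty$.

*Part 2, a) ⇒ c) ⇒ d).* For every dyadic $Q$,

$$\operatorname{avg}_Q|g-\operatorname{avg}_Qg|\le2\cdot3^d\,o(Q). \tag{4}$$

By (2) and (4), $\|f-E_{ik}f\|_{L_1(I)}\to0$ uniformly on $\mathcal F_{\mathcal S}$ as $i\to\infty$. By boundedness the same holds in $L_2$. Slowly refined histograms are therefore uniformly consistent, which is c). The plug-in bound gives d).

*d) ⇒ b).* Suppose $\mathcal S$ contains all waves in the direction $\xi$. These include their own negatives, and $\mathcal S$ is a closed convex cone, so it contains their closed linear span. It thus contains every bounded measurable function of $\xi\cdot x$.

Cut $I$ into $2n$ slabs of equal volume orthogonal to $\xi$, and let $f$ be $0$ or $1$ on each slab by independent fair coin tosses. At least half of the slabs contain no observation. Hence $r\ge1/4$.

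*b) ⇒ a).* We verify the hypothesis of Part 1. By the Hahn–Banach theorem, for each unit vector $\xi$ there is $\phi\in L_\infty(U)$ such that $\int\phi g\ge0$ on $\mathcal S$, while the integral of $\phi$ against some wave in the direction $\xi$ is negative. Since $\mathcal S$ contains all constants, $\int\phi=0$. Thus $\Phi(\omega)=\int\phi(y)e^{i\omega\cdot y}dy$ is nonzero at some positive multiple of $\xi$.

By compactness of the annulus $\mathcal A=\{1/2\le|\omega|\le2\}$, there are finitely many such functions $\phi_i$ and numbers $\lambda_i>0$ with

$$\sum_i|\Phi_i(\lambda_i\omega)|^2>0\quad\text{on }\mathcal A. \tag{5}$$

Let $\chi\ge0$ be smooth, equal to $1$ on $V$, and supported in the interior of $U$. Take $g\in\mathcal S$ with $\|g\|_1\le1$, extend it by zero, and put $G=\chi g$. Define $T_{i,\rho}G(x)=\int\phi_i(y)G(x+\rho y)\,dy$. Since $\chi$ is Lipschitz,

$$T_{i,\rho}G(x)=\chi(x)\int\phi_i(y)g(x+\rho y)\,dy+e(x),\qquad\|e\|_1\le C\rho.$$

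For small $\rho$, the first term is nonnegative by Definition 1. The left side has integral zero. Therefore $\|T_{i,\rho}G\|_1\le2\|e\|_1\le C\rho$.

The rest is the standard argument for local means [11]. Let $\psi$ be smooth and supported in $\mathcal A$, with $\sum_{j\in\mathbb Z}\psi(2^{-j}\omega)=1$ for $\omega\neq0$. By (5), we can write $\psi(\omega)=\sum_i\psi_i(\omega)\Phi_i(\lambda_i\omega)$ with smooth, compactly supported $\psi_i$. The operator $T_{i,\rho}$ has Fourier multiplier $\Phi_i(\rho\omega)$. So for $j\ge0$, the piece of $G$ with multiplier $\psi(2^{-j}\omega)$ has $L_1$ norm at most $C2^{-j}$. Bernstein's inequality for band-limited functions now gives

$$\|G(\cdot+y)-G\|_1\le C|y|+C\sum_{j\ge0}\min(2^{-j},|y|).$$

This tends to zero with $|y|$, uniformly in $g$. The Kolmogorov–Riesz criterion gives the required compactness. ∎

### B. Proof of Theorem 2

We construct a potential on dyadic cubes whose average contracts under subdivision. Note that $o(Q)\le a(Q)$, and that for $Q'\in\mathcal D_k(Q)$,

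$$a(Q')\le2^{kd}a(Q),\qquad o(Q')\le2^{kd}o(Q),\qquad a(Q')\ge a(Q)-(1+2^{kd})\,o(Q). \tag{6}$$

For the last inequality, let $c$ attain $o(Q)$. Then $|c|\ge a(Q)-o(Q)$ and $a(Q')\ge|c|-2^{kd}o(Q)$.

*Choice of constants.* By (2), choose $N=2^{k_0}\ge4d$ so that the average of $o$ over $\mathcal D_{k_0}(Q)$ is always at most $o(Q)/4$. Put

$$K=2(1+N^d),\qquad D=N^{d+L},\qquad\lambda=D^{-3}.$$

Next choose $M=2^{k_1}$ so that the average of $o$ over $\mathcal D_{k_1}(Q)$ is always at most $3^{-d}\lambda\,o(Q)/(2K)$. For $t\in(0,1)$, to be chosen last, define

$$\zeta(Q)=\min\Big\{1,\frac{Ko(Q)}{a(Q)}\Big\},\qquad\Psi(Q)=\zeta(Q)\Big(\frac{a(Q)}{\ell(Q)^L}\Big)^t.$$

If $a(Q)=0$, put $\Psi(Q)=0$; then $\Psi$ also vanishes on all subcubes. For $a(Q)>0$ there are three cases.

*Case 1: $Ko(Q)<a(Q)$.* Here $g$ is already close to a nonzero constant. By (6), each $Q'\in\mathcal D_{k_0}(Q)$ has $a(Q')\ge a(Q)/2$. Hence

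$$\Psi(Q')\le Ko(Q')\,a(Q')^{t-1}\ell(Q')^{-Lt}\le2N^{Lt}Ko(Q')\,a(Q)^{t-1}\ell(Q)^{-Lt}.$$

The average of $\Psi$ over $\mathcal D_{k_0}(Q)$ is therefore at most $\frac12N^{Lt}\,\Psi(Q)$.

*Case 2: $Ko(Q)\ge a(Q)$ and $\operatorname{avg}_Q|g|\le\lambda a(Q)$.* Now $\zeta(Q)=1$. A fraction $(1-2/N)^d\ge1/2$ of the cubes $Q'\in\mathcal D_{k_0}(Q)$ have $3Q'\subset Q$. For these, $a(Q')\le N^d\lambda a(Q)$, so $\Psi(Q')\le D^{-2t}\Psi(Q)$. For the others, (6) gives $\Psi(Q')\le D^t\Psi(Q)$. The average of $\Psi$ is at most $\frac12(D^{-2t}+D^t)\,\Psi(Q)$.

*Case 3: $Ko(Q)\ge a(Q)$ and $\operatorname{avg}_Q|g|>\lambda a(Q)$.* Again $\zeta(Q)=1$. Averaging over $Q'\in\mathcal D_{k_1}(Q)$,

$$\operatorname{avg}a(Q')>3^{-d}\lambda a(Q)\ge2K\operatorname{avg}o(Q').$$

So at least one $Q'$ has $a(Q')>0$ and $\zeta(Q')\le1/2$. By (6), the average of $\Psi$ over $\mathcal D_{k_1}(Q)$ is at most $M^{(d+L)t}(1-M^{-d}/2)\,\Psi(Q)$.

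*Iteration.* For small $t>0$, all three factors are less than one. In Case 2 this holds because the factor equals $1$ at $t=0$ and has negative derivative there. Fix such a $t$, and let $\vartheta<1$ be the largest factor.

Let $k_*=\max(k_0,k_1)$. We claim that $\Psi(Q')\le C\Psi(Q)$ for all $Q'\in\mathcal D_k(Q)$ with $k\le k_*$. If $2(1+2^{k_*d})o(Q)\ge a(Q)$, then $\zeta(Q)$ is bounded below and the claim follows from (6). Otherwise, (6) gives $a(Q')\ge a(Q)/2$, so $\zeta(Q')\le2^{k_*d+1}\zeta(Q)$ and the claim follows again.

This claim starts an induction on $j$, and the three cases supply the inductive step. We obtain, for every $Q$,

$$\operatorname{avg}_{\mathcal D_j(Q)}\Psi\le C\vartheta^{\,j/k_*-1}\Psi(Q).$$

Since $\Psi(I)\le1$, there is $\gamma_0>0$ such that

$$\operatorname{avg}_{\mathcal D_j(I)}\Psi\le C\delta^{2\gamma_0}. \tag{7}$$

*Conclusion.* For $Q\in\mathcal D_j(I)$, put $g_Q=\operatorname{avg}_Qg$. Let $p(Q)$ be the fraction of $Q$ on which $|g-g_Q|>|g|/2+\delta^L$. By (4) and Markov's inequality, $p(Q)\le Ca(Q)\delta^{-L}$.

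When $a(Q)>0$ we also have $p(Q)\le C\zeta(Q)$. This is trivial if $\zeta(Q)=1$. Otherwise,

$$|g_Q|\ge a(Q)-(1+3^d)\,o(Q)\ge a(Q)/2.$$

On the set in question, $|g-g_Q|>|g_Q|/3\ge a(Q)/6$, so (4) gives $p(Q)\le Co(Q)/a(Q)$.

Since $\min(1,z)\le z^t$, the two bounds give $p(Q)^2\le C\Psi(Q)$. The theorem follows from (7) and the Cauchy–Schwarz inequality. ∎

### C. Proof of Theorem 3

*The classifier.* Let $\hat f$ be any estimator based on the first $n$ observations, truncated to $[0,1]$. Put $\hat g=2\hat f-1$ and $g=2f-1$. Choose $\delta=2^{-j}$ with $n^{-\kappa/d}/2<\delta\le n^{-\kappa/d}$.

Let $\mathcal V$ consist of the functions that equal $2u_Q(w)-1$ on $Q\times\mathcal W$ for each $Q\in\mathcal D_j(I)$, where each $u_Q$ belongs to the net of Assumption 2. Then $\log|\mathcal V|\le2^dn^{1+\kappa}\eta_n^2$. Consider the classifiers

$$\operatorname{sign}(\hat g+\tau\operatorname{sign}v),\qquad v\in\mathcal V,\quad\tau=2^{-i},\quad-2\le i\le\lceil\log_2n\rceil.$$

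Select the one with the fewest errors on the last $n$ observations. By Hoeffding's inequality, its conditional expected regret exceeds that of the best candidate by at most $Cn^\kappa\eta_n$. It remains to find a good candidate.

*A good candidate.* Take $L=d/(2\kappa)$, so that $\delta^L\le n^{-1/2}\le\eta_n$. Apply Theorem 2 to each section $g(\cdot,w)$. By Fubini's theorem, the set

$$\Omega=\{|g-E_jg|>|g|/2+\delta^L\}$$

has $\mu(\Omega)\le C\delta^{\gamma_0}$. Choose $v\in\mathcal V$ with $\|v-E_jg\|_{L_1(\mu)}\le2\eta_n$, and put $\Delta=|\hat g-g|$.

Consider a point at which $g\ne0$ and the candidate disagrees with $\operatorname{sign}g$.

- If $\operatorname{sign}v=\operatorname{sign}g$, then $|g|+\tau\le\Delta$.
- If the signs of $v$ and $g$ differ and the point is in $\Omega$, then $|g|\le\tau+\Delta$.
- If the signs differ and the point is outside $\Omega$, then $|g|\le|g-v|\le|g|/2+\delta^L+|E_jg-v|$.

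In every case,

$$|g|\le2\Delta1\{\Delta\ge\tau\}+2\tau1_\Omega+2\delta^L+2|E_jg-v|.$$

Let $e=\|\Delta\|_{L_q(h)}$. By (1) and $h\le A$, the regret of the candidate is at most

$$2\int\Delta1\{\Delta\ge\tau\}\,h\,d\mu+C\tau\delta^{\gamma_0}+C\eta_n,$$

and the integral is at most $e^q\tau^{1-q}$. Put $\tau_*=e\,\delta^{-\gamma_0/q}$ and choose $\tau$ as follows.

- If $1/n\le\tau_*\le4$, take $\tau$ within a factor $2$ of $\tau_*$.
- If $\tau_*>4$, take $\tau=4$. The integral then vanishes, because $\Delta\le2$.
- If $\tau_*<1/n$, take the smallest $\tau$. The first two terms are then $O(1/n)$.

In each case the regret is at most $Ce\,\delta^{\gamma_0(1-1/q)}+C\eta_n$. Take expectations, then the supremum over $f$ and $h$, then the infimum over $\hat f$. This proves the theorem with $\gamma=\kappa\gamma_0(1-1/q)/d$. ∎

### D. Lower Bounds in Theorem 4

We use the following form of Assouad's lemma; compare [1, Lemma 3] and [12].

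*Lemma 1:* Let $X$ be uniform. Suppose $(1+g_0+\sum_i\sigma_ib_i)/2\in\mathcal F$ for all signs $\sigma_i$, where $|b_i|\le\epsilon$ and $|g_0|+\epsilon\le1/2$. Suppose the sets $B_i=\{b_i\ne0\}\cap I$ are disjoint and $n\epsilon^2|B_i|\le1$. Suppose also that $|b_i|-|g_0|\ge c\epsilon$ on a subset of $B_i$ of measure at least $c|B_i|$. Then

$$r(\mathcal F;n)\ge c'\epsilon\sum_i|B_i|,$$

where $c'>0$ depends only on $c$.

*Proof:* Two sign vectors that differ only at $i$ give sample distributions with Kullback–Leibler divergence at most $Cn\epsilon^2|B_i|\le C$. So every test between them has error probabilities summing to at least $e^{-C}/2$ [12, Ch. 2]. At each point of the given subset of $B_i$, the two Bayes rules disagree, and a wrong decision costs at least $c\epsilon$. Integrate over these points, average over the signs, and sum over $i$. ∎

Taking $g_0=0$ and a single constant $b_1$ gives $r\succeq n^{-1/2}$ for all the classes in Theorems 4 and 5. For the other bounds let $d\ge3$. Fix a smooth bump $0\le\chi_0\le1$, supported in the open unit ball, with $\chi_0(0)=1$. Below, $c_1$ is a small constant and $c_2$ is small relative to $c_1$.

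*The class $\mathcal F_m$.* Choose a smooth $G$ with $G(0)=0$ such that $G^{(m)}$ is nonnegative, compactly supported, and equal to $1$ on $[-d,d]$. Then $|G(u)|\le C(1+|u|)^{m-1}$. Put $\delta=n^{-1/(2m+d-2)}$ and

$$g_0(x)=c_1\delta^{m-1}G\Big(\frac{x_1+\dots+x_d-d/2}{\delta}\Big),\qquad b_i(x)=c_2\delta^{m-1}\chi_0\Big(\frac{x-z_i}{\delta}\Big).$$

The $z_i$ lie on the hyperplane $\sum_k x_k=d/2$, and are the centers of order $\delta^{1-d}$ disjoint balls of radius $\delta$ in $I$. On these balls, $\partial_k^mg_0=c_1/\delta\ge|\partial_k^mb_i|$, so all the perturbed functions obey the restriction. Since $G(0)=0$, we have $b_i-|g_0|\ge c\delta^{m-1}$ on a fixed fraction of each ball. Lemma 1 gives $r\succeq\delta^{m-1}\cdot\delta=n^{-m/(2m+d-2)}$.

*The class $\mathcal F_{\rm cvx}$.* Move the origin to the center of $I$ and write $x=(x',x_d)$. Put $\epsilon=n^{-2/(d+5)}$, $G(u)=\log((1+e^u)/2)$, and

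$$g_0(x)=c_1\epsilon\,G\big((|x'|^2-x_d)/\epsilon\big).$$

This function is convex, and $|g_0|\le Cc_1$ on $U$. Take order $\epsilon^{-(d-1)/2}$ points $z_i\in\mathbb R^{d-1}$ with $|z_i|\le1/4$, at mutual distances at least $3\sqrt\epsilon$. Near the $i$th point use the affine coordinates

$$x=\big(z_i+\sqrt\epsilon\,u',\ |z_i|^2+2\sqrt\epsilon\,z_i\cdot u'+\epsilon u_d\big).$$

In these coordinates $g_0=c_1\epsilon\,G(|u'|^2-u_d)$. Since $G'>0$ and $G''>0$, its Hessian in $u$ is at least $cc_1\epsilon$ times the identity on $|u|\le1$. So adding $\pm b_i$, with $b_i=c_2\epsilon\chi_0(u)$, preserves convexity. For large $n$ the supports lie in $I$, are disjoint, and have volume of order $\epsilon^{(d+1)/2}$. Since $g_0$ vanishes at $u=0$, Lemma 1 applies and gives $r\succeq\epsilon^2=n^{-4/(d+5)}$. ∎

### E. Upper Bound for $\mathcal F_m$

*Lemma 2:* There are $c,C>0$, depending only on $m$ and $d$, with the following property. Let $u$ be smooth on $[-2,2]^d$ with $\partial_i^mu\ge0$ for all $i$. If $|u|\le1$ outside a set of measure $c$, then $|u|\le C$ on $[-1,1]^d$.

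*Proof:* Let $d=1$. Choose $m$ well-separated nodes in $[-2,-1)$ and one node in $(1,2]$, all with $|u|\le1$. Interpolate $u$ by a polynomial of degree less than $m$ in two ways: at the $m$ left nodes, and at $m-1$ left nodes together with the right node. Both polynomials are bounded by a constant.

The remainder at $x$ is $u^{(m)}(y)\prod_k(x-x_k)/m!$ for some $y$. On $[-1,1]$, it is nonnegative in the first case and nonpositive in the second. So $u$ is bounded on both sides.

For $d>1$, Fubini's theorem lets us apply this on all lines parallel to the first axis, except for a set of lines of small measure. Then fix $x_1\in[-1,1]$ and use induction on $d$. ∎

For a fixed procedure and sample size, the risk is continuous in $g\in L_1(I)$. By mollification, we may therefore assume that $g=2f-1$ is smooth on $V$. Put $n'=n/\log n$.

*The classifier.* We select the resolution locally, in the spirit of Lepski's method [13]. Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree less than $m$ in each variable on each cube of $\mathcal D_j(I)$. For $2^{jd}\le n'$, let $\hat g_j$ estimate $\Pi_jg$ by empirical coefficients. By Bernstein's inequality and a union bound, with probability at least $1-1/n$,

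$$\|\hat g_j-\Pi_jg\|_\infty\le\sigma_j:=C(2^{jd}/n')^{1/2}\quad\text{for all these }j.$$

We work on this event. At $x$, predict the sign of $\hat g_j(x)$ for the largest $j$ with $|\hat g_j(x)|>\sigma_j$. This is also the sign of $\Pi_jg(x)$. If there is no such $j$, predict arbitrarily.

Points with $|g|\le8\sigma_0$ contribute at most $8\sigma_0$ to the regret. For dyadic $\epsilon\in(4\sigma_0,1]$, let $j$ be the largest available level with $4\sigma_j<\epsilon$. Then

$$\delta:=2^{-j}\le C(n'\epsilon^2)^{-1/d}.$$

A point with $\epsilon\le|g|<2\epsilon$ is classified correctly unless it belongs to

$$Z_\epsilon=\Big\{\epsilon\le|g|<2\epsilon,\ \ \sup_{i\ge j}|\Pi_ig-g|>\epsilon/2\Big\}.$$

Indeed, outside this set level $j$ passes the threshold, and every finer level that passes it has the right sign.

*First bound on $|Z_\epsilon|$.* Integrating the nonnegative function $\partial_k^mg$ against a cutoff shows that $\|\partial_k^mg\|_{L_1(I)}\le C$. The one-dimensional projections are bounded in $L_1$. Projecting in one variable at a time therefore gives $\|\Pi_ig-g\|_1\le C2^{-im}$. By Markov's inequality, $|Z_\epsilon|\le C\delta^m/\epsilon$.

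*Second bound on $|Z_\epsilon|$.* We show that $|Z_\epsilon|\le C\delta$, and may assume $\delta\le1/4$. Let $T$ be $g$ truncated to $[-3\epsilon,3\epsilon]$. On each line parallel to an axis, $g$ has at most $m$ monotone pieces. Hence $\|\partial_kT\|_{L_1(V)}\le C\epsilon$, and

$$\int_I\operatorname{avg}_{|y|_\infty\le2\delta}|T(x+y)-T(x)|\,dx\le C\epsilon\delta.$$

Fix a small constant $c_0$. Outside a set of $x$ of measure $C\delta/c_0^2$, the inner average is at most $c_0^2\epsilon$. If also $|g(x)|<2\epsilon$, then $|g(x+y)-g(x)|\le c_0\epsilon$ for all but a fraction $c_0$ of these $y$. Lemma 2 then gives $|g(x+y)-g(x)|\le Cc_0\epsilon$ for all $|y|_\infty\le\delta$.

The projections are local, reproduce constants, and are uniformly bounded in $L_\infty$. So $x\notin Z_\epsilon$ if $c_0$ is small enough.

*Summation.* Each of the $O(\log n)$ values of $\epsilon$ contributes at most

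$$C\min\big\{\epsilon\,(n'\epsilon^2)^{-1/d},\ (n'\epsilon^2)^{-m/d}\big\}.$$

For $d\le2$, the first term is $O(n'^{-1/2})$. For $d\ge3$, the first term increases in $\epsilon$ and the second decreases, and they meet at the value $n'^{-m/(2m+d-2)}$. ∎

### F. Upper Bound for $\mathcal F_{\rm cvx}$

We use the following consequence of the results of Bárány and Larman [14] on Macbeath regions. If $K\subset\mathbb R^d$ is convex with $|K|\le1$, then for all $v>0$,

$$\big|\{x\in K:\ |K\cap(2x-K)|\le v\}\big|\le C_d\,v^{2/(d+1)}. \tag{8}$$

*The classifier.* The function $g=2f-1$ is $4$-Lipschitz on $V$. For an ellipsoid $E\subset I$ with center $x_E$ and $|E|\ge1/n'$, put

$$\hat m(E)=\frac1{n|E|}\sum_{i=1}^n(2Y_i-1)1_E(X_i),\qquad\sigma(E)=C(n'|E|)^{-1/2}.$$

Apply the relative Vapnik–Chervonenkis inequalities [15, Section 5] to the sets $E\times\{0\}$ and $E\times\{1\}$. With probability at least $1-1/n$, all these ellipsoids satisfy $|\hat m(E)-\operatorname{avg}_Eg|\le\sigma(E)$. We work on this event.

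We classify by the sign of an upper confidence bound of the kind used in [16]:

$$\hat g(x)=\inf_E\{\hat m(E)+\sigma(E)+4|x-x_E|\}.$$

For measurability, the infimum can be taken over a countable dense family. Write $\Delta_yg(x)=g(x+y)+g(x-y)-2g(x)$, and let $\omega(E)=\sup_{y\in E-x_E}\Delta_yg(x_E)$. By Jensen's inequality and the symmetry of $E$,

$$0\le\hat g(x)-g(x)\le\inf_E\{8|x-x_E|+\omega(E)+2\sigma(E)\}.$$

Fix a dyadic $\epsilon\in[n^{-1/2},1]$. Put $v=C/(n'\epsilon^2)$, with $C\ge1$ so large that $|E|\ge v$ implies $\sigma(E)\le\epsilon/8$. Call $x$ *good* if some $E\subset I$ has

$$|E|\ge v,\qquad8|x-x_E|+\omega(E)\le\epsilon/2.$$

A good point with $|g(x)|\ge\epsilon$ is classified correctly. Let $Z_\epsilon$ be the set of points with $\epsilon\le|g|<2\epsilon$ that are not good.

*First bound on $|Z_\epsilon|$.* Round $g(x)$ up to a multiple $l$ of $\epsilon/8$, and put $K=\{g\le l\}\cap I$. If $x+y\in K\cap(2x-K)$, then $\Delta_yg(x)\le\epsilon/4$. By John's theorem, this symmetric set contains an ellipsoid centered at $x$ with at least $d^{-d/2}$ times its volume. Only boundedly many values of $l$ occur on $Z_\epsilon$. So (8) gives

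$$|Z_\epsilon|\le Cv^{2/(d+1)}. \tag{9}$$

*Second bound on $|Z_\epsilon|$.* We show that, for large $n$,

$$|Z_\epsilon|\le Cv^2(\log n/\epsilon)^d. \tag{10}$$

Related bounds for caps of convex bodies appear in [17]. Our proof uses log-Laplace smoothing, as in the entropic barrier of [18].

Let $\tilde g(x)=g(x)+\sum_k\operatorname{dist}(x_k,[0,1])$. This function is convex and $\Lambda$-Lipschitz on $V$, with $\Lambda=4+d$. Put $g^*(p)=\max_{x\in V}(p\cdot x-\tilde g(x))$. For a small constant $c_0$, put $s=c_0\epsilon/\log n$ and

$$\psi(x)=s\log\int_{|p|\le\Lambda+1}\exp\big((p\cdot x-g^*(p))/s\big)\,dp.$$

For $x\in V$, the function $p\cdot x-g^*(p)$ is Lipschitz in $p$, and it attains its maximum $\tilde g(x)$ at some $|p|\le\Lambda$. Therefore, for large $n$,

$$|\psi-\tilde g|\le Cs\log(1/s)\le Cc_0\epsilon\quad\text{on }V.$$

The function $\psi$ is smooth and strictly convex, and its gradient takes values in a fixed ball. The change of variables formula gives

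$$\int_I\det\nabla^2\psi\le C. \tag{11}$$

After normalization, the integrand defining $\psi(x)$ is a log-concave density in $p$, with mean $\bar p=\nabla\psi(x)$ and covariance $s\nabla^2\psi(x)$. With $\mathbb E_x$ denoting expectation under this density,

$$\psi(x+y)-\psi(x)-\bar p\cdot y=s\log \mathbb E_x\exp\big((p-\bar p)\cdot y/s\big).$$

By Borell's lemma, there is an absolute constant $c_*>0$ such that every centered log-concave variable $\xi$ of variance at most $c_*$ has $\mathbb E e^\xi\le e$. Hence $\Delta_y\psi(x)\le2s$ for all $y$ in the ellipsoid

$$\mathcal E_x=\{y:\ y^T\nabla^2\psi(x)\,y\le c_*s\},\qquad|\mathcal E_x|=c\,s^{d/2}(\det\nabla^2\psi(x))^{-1/2}.$$

Let $x\in I$ and $y\in\mathcal E_x$, and suppose $x\pm y\in V$. Then $\Delta_y\tilde g(x)\le\epsilon':=Cc_0\epsilon$, and we may assume $\epsilon'\le1/4$. Each convex summand of $\tilde g$ obeys the same bound. Thus

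$$\Delta_yg(x)\le\epsilon',\qquad|y_k|\le\min(x_k,1-x_k)+\epsilon'\quad\text{for all }k. \tag{12}$$

In particular, neither $x+y$ nor $x-y$ can lie on the boundary of $V$. Since $\mathcal E_x$ is connected and contains $0$, (12) holds for every $y\in\mathcal E_x$.

Put $\bar x=(1-2\epsilon')x+\epsilon'(1,\dots,1)$ and $E=\bar x+\frac12\mathcal E_x$. By (12), $E\subset I$. By (12) and the Lipschitz property, $8|x-\bar x|+\omega(E)\le C\epsilon'$, which is at most $\epsilon/2$ for small $c_0$. So $x$ is good unless $|E|<v$, in which case $\det\nabla^2\psi(x)\ge cs^d/v^2$. Now (11) and Markov's inequality give (10).

*Summation.* Points with $|g|\le2n^{-1/2}$ contribute $O(n^{-1/2})$. By (9) and (10), each of the $O(\log n)$ values of $\epsilon$ contributes, up to logarithmic factors, at most

$$\min\big\{n^{-2/(d+1)}\epsilon^{(d-3)/(d+1)},\ n^{-2}\epsilon^{-(d+3)}\big\}.$$

For $d\le3$, the first term is at most $n^{-1/2}$. For $d>3$, the first term increases in $\epsilon$ and the second decreases. They meet at $\epsilon=n^{-2/(d+5)}$, with value $n^{-4/(d+5)}$. This completes the proof of Theorem 4. ∎

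### G. Proof of Theorem 5

*Estimation.* Integration against a cutoff shows that the positive measure $\Delta f$ has bounded mass on $V$. Near $I$, the function $f$ is therefore the logarithmic potential of a measure of bounded mass, plus a harmonic function with bounded derivatives. The third difference of $\log|x|$ with step $y$ has $L_1$ norm $O(|y|^2)$.

It follows that $\mathcal F$, restricted to $I$, lies in a Besov ball with smoothness $2$, integrability index $1$, and fine index $\infty$. By [1, Section V], $R_2\preceq n^{-1/3}$. The class also contains a translate of a small Hölder ball of smoothness $2$, so $\alpha_2=1/3$. Theorem 1 and Corollary 1 now give $\beta>1/3$. Section V-D gives $\beta\le1/2$.

*A hypercube along a level curve.* Let $\varphi$ be univalent on $\{|z|>1\}$ and fix infinity. After a similarity, assume that $\varphi(\{1<|z|\le3\})\subset I$. Choose a smooth, convex, Lipschitz function $G$ that is constant on $(-\infty,-3/4]$, with $G(0)=0$ and $G''>0$ on $[-1/2,1/2]$. For small $a>0$, define

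$$g_0(\varphi(z))=c_1a\,G\big((|z|-1-a)/a\big),$$

and extend $g_0$ by the constant $c_1aG(-3/4)$ outside the range of $\varphi$. Then $g_0$ is smooth and subharmonic in the plane. For small $c_1$, depending only on $\varphi$ and $G$, we have $|g_0|\le1/4$ on $U$.

Place equally spaced points $z_k$ on the circle $|z|=1+a$, with spacing between $2a$ and $4a$. With a planar bump $\chi_0$ as in Section V-D, put

$$b_k(\varphi(z))=c_2a\,\chi_0\big(2(z-z_k)/a\big),$$

extended by zero. In the variable $z$, the Laplacian of $g_0$ is at least $cc_1/a$ on the support of $b_k$. Subharmonicity is conformally invariant, so for small $c_2$ every $g_0+\sum_k\pm b_k$ is subharmonic.

Let $y_k=|\varphi'(z_k)|$. The distortion theorems [19] give $a\preceq y_k\preceq1/a$. They also give $|\varphi'|\asymp y_k$ on the disc $|z-z_k|\le a/2$ and on the arc from $z_k$ to $z_{k+1}$. So the support of $b_k$ has area of order $a^2y_k^2$, and $b_k-|g_0|\ge ca$ on a fixed fraction of it.

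*The spectrum inequality.* Fix $0<b<\beta$, so that $r(\mathcal F;n)\preceq n^{-b}$. For dyadic $y$, let $N_y$ be the number of $k$ with $y\le y_k<2y$. Apply Lemma 1 to these perturbations, with $n\asymp(a^4y^2)^{-1}$. This gives

$$N_y\,a^3y^2\preceq(a^4y^2)^b,\qquad\text{that is,}\qquad aN_y\,y^{2-2b}\preceq a^{4b-2}.$$

Summing over the $O(\log(1/a))$ values of $y$,

$$\int_0^{2\pi}|\varphi'((1+a)e^{i\theta})|^{2-2b}\,d\theta\preceq a^{4b-2}\log(1/a).$$

Since $\varphi$ was arbitrary, this proves (3).

Finally, Jensen's inequality gives $\mathsf B(t)\ge t\,\mathsf B(1)$ for $t\ge1$. With $\mathsf B(1)>0.23$, (3) implies $0.23(2-2b)<2-4b$. Hence $\beta\le1.54/3.54<0.44$. ∎
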